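# On Evolvability: Decision Lists, Adjacent Swaps, and Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Diochnos and Turán asked whether decision lists can be evolved, in Valiant's framework, by a local search that exchanges two tests of the list. We show that they can, over every distribution, and that it is enough to exchange neighbors. The hypothesis is a list of all possible rules whose output weakens slightly with depth, and fitness is measured by the quadratic loss. With $L$ possible rules, a target of length $m$ and one random swap per generation, the algorithm converges from any initial list, with probability $1-\delta$, in $O(mL^3\log(1/\delta))$ generations. Earlier direct algorithms needed the uniform distribution or a large margin. The same mutation works for every loss function that is not equivalent to correlation. For correlation a distribution-independent result is known to be impossible, and we show that swaps suffice for each fixed distribution.

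**Key words:** learning, evolution, decision lists, neutral mutations.

## 1 Introduction

In Valiant's model of evolution [20], a hypothesis is mutated at random, and selection among the mutants uses only estimates of their performance. Valiant showed that monotone conjunctions evolve under the uniform distribution by adding, deleting and swapping variables. Diochnos and Turán [7] extended this swapping algorithm to short targets under nondegenerate product distributions, with covariance as the fitness function. Diochnos [5, 6] treated product distributions with equal marginals.

The power of the model with *arbitrary* mutation algorithms was determined by Feldman. With correlation as fitness, evolvability equals learnability by correlational statistical queries [8]. Decision lists are then evolvable for each fixed distribution, but not distribution-independently [8]. With real-valued hypotheses and a nonlinear loss, such as the quadratic loss, every statistical query algorithm can be simulated [9], including Kearns' algorithm for decision lists [15]. In these simulations the representation stores the transcript of a learning algorithm, and the mutator runs that algorithm. Some classes are beyond any mutator, for example monotone DNF under the uniform distribution [12].

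Much less is known about *simple* mechanisms. Michael [16] evolves decision lists under the uniform distribution, using the quadratic loss and Fourier expansions as hypotheses. Feldman [10, 11] gives simple distribution-independent algorithms, again for the quadratic loss, for conjunctions and for halfspaces with an inverse polynomial margin. These cover decision lists of logarithmic length. They cannot cover general decision lists, whose margin is $2^{-\Omega(n^{1/3})}$ in every embedding [3].

Diochnos and Turán [7, Section 7] pointed out that decision lists have a learning algorithm that exchanges tests [4, 19]. They asked whether such an algorithm can be used for evolution, as an alternative to Michael's approach.

In this paper we give a positive answer. Theorem 4.5 shows that, with the quadratic loss, swaps of adjacent rules evolve decision lists over any set of tests, under any distribution, from any initial list. The mutator has no memory and no information about the distribution. The theorem covers $k$-decision lists, and hence $k$-DNF and $k$-CNF. That these classes are evolvable by some algorithm follows from [9]; what is new is that blind transpositions evolve them. We know of no earlier distribution-independent evolution algorithm for a class without a large margin, other than the general simulations.

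If a rule may jump over several others, the performance increases in every generation (Theorem 4.8). Theorem 5.1 extends the main result to every loss function not excluded by Feldman's lower bound. Theorems 6.1 and 6.3 treat Valiant's original fitness function under an arbitrary fixed distribution.

Two ingredients are classical. The first is Rivest's observation [18] that a rule of the target makes no errors once its predecessors are ahead of it. The second is the idea of keeping all rules in the hypothesis and moving erring rules backwards, as on-line learning algorithms do [2, 13, 19]. Those algorithms see which rule erred, while an evolution algorithm sees one number per hypothesis. We show that random drift, together with the rejection of deleterious mutations, makes up for the missing information.

Section 2 describes the algorithm informally and Section 3 gives the definitions. Section 4 contains the main analysis. Other loss functions are considered in Section 5, and correlation in Section 6. Section 7 lists some open problems.

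## 2 An Informal Description of the Algorithm

A *rule* has the form "if test $\varphi$ holds, answer $b$", where $b\in\{-1,1\}$. A hypothesis is an ordering of all the rules. An example is handled by the first rule whose test it satisfies. If this rule has position $j$ and label $b$, the output is $(1-\eta j)\,b$, for a small $\eta>0$. A mutation exchanges two neighboring rules.

Under the quadratic loss, a right answer at position $j$ costs $(\eta j)^2/4$, and a wrong answer costs $1-\eta j+(\eta j)^2/4$. To first order in $\eta$, right answers are free wherever they are given, and wrong answers become cheaper with depth.

Consider a rule of the target that stands behind all its predecessors in the target. It is never wrong, so selection does not oppose its drifting forwards. When it passes a rule that makes errors, it corrects those errors or pushes them one position deeper. Undoing that swap is deleterious. Selection therefore acts as a ratchet, and the rules of the target get ahead of the errors one after another.

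Neutral mutations are essential to this process.

**Example 1.** *Let the target be the constant $1$, and let $x_1$ be true with probability $1$. Suppose the list begins with "if true, answer $-1$" and "if $x_1$, answer $-1$". It is always wrong, and no swap changes its performance.*

The weakening of the outputs is also needed. For $\eta=0$ the hypotheses are Boolean, every loss reduces to correlation, and the lower bound of [8] applies.

## 3 Preliminaries

Fix a domain $X$ and a finite set of Boolean *tests* on $X$, including the constant test $\top$. We identify a test with the set of points satisfying it. Each test gives two rules, and $L$ denotes the number of rules.

The target is a decision list $c=(\rho_1,\dots,\rho_m)$ of rules with distinct tests, the last test being $\top$. Thus $m\le L/2$. The value $c(x)$ is the label of the first rule whose test $x$ satisfies. Probabilities and expectations refer to a distribution $\mathcal D$ on $X$. Throughout, $0<\varepsilon,\delta\le 1/2$.

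For an ordering $\sigma$ of all $L$ rules, let $J_\sigma(x)$ be the position of the first rule whose test $x$ satisfies, and let $b_\sigma(x)$ be its label. Put

$$e_j(\sigma)=\Pr[J_\sigma=j,\ b_\sigma\ne c],\qquad \mathrm{err}(\sigma)=\sum_{j=1}^L e_j(\sigma).$$

A *swap* exchanges the rules at positions $j$ and $j+1$, for some $j<L$. A *move* removes one rule and reinserts it at an earlier position.

Hypotheses take values in $[-1,1]$ and may be randomized. A *loss function* is a map $\ell:[-1,1]\to[0,1]$ with $\ell(1)=0$ and $\ell(-1)=1$. As in [9, 11], the performance of $h$ is

$$\mathrm{Perf}(h)=1-2\,\mathbf E\big[\ell(c(x)h(x))\big].$$

The linear loss $(1-z)/2$ gives the correlation $\mathbf E[hc]$. The quadratic loss is $(1-z)^2/4$.

In each generation the current hypothesis $h$ has a neighborhood $N$ containing $h$. The neighborhood may be random, as in [14]. Each $h'\in N$ receives an empirical estimate $v(h')$ of its performance. For a tolerance $t$, let

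$$\mathrm{Bene}=\{h'\in N: v(h')\ge v(h)+t\},\qquad \mathrm{Neut}=\{h'\in N: v(h')\ge v(h)-t\}\setminus \mathrm{Bene}. \tag{1}$$

The remaining neighbors are *deleterious*. The next hypothesis is drawn from Bene if this set is nonempty, and from Neut otherwise. The draw is uniform unless weights are specified.

By Hoeffding's inequality, $O(\alpha^{-2}\log(M/\delta))$ examples per estimate make $M$ estimates accurate to within $\alpha$, except with probability $\delta/2$. In the proofs we replace every inaccurate estimate by the exact value. The resulting process always has accurate estimates, and it differs from the real one with probability at most $\delta/2$.

The following observation is standard; see [14, Lemma 5].

**Lemma 3.1 (Strictly Beneficial Neighborhoods).** *Suppose every hypothesis with performance below $1-\varepsilon$ has a neighbor that is better by at least $\Gamma$. Take $t=\Gamma/2$ and estimates accurate to within $t/4$. Then the performance increases by at least $\Gamma/4$ in every generation until it reaches $1-\varepsilon$. Afterwards it stays above $1-\varepsilon-\Gamma$.*

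*Proof.* Differences are estimated to within $t/2$. So the given neighbor is beneficial, every beneficial neighbor gains at least $t/2$, and every neutral neighbor loses at most $3t/2$. □

## 4 Decision Lists under Arbitrary Distributions

In this section the loss is quadratic. For $0<\eta\le 1/L$, the ordering $\sigma$ represents the *graded list*

$$h_\sigma(x)=(1-\eta J_\sigma(x))\,b_\sigma(x).$$

By the costs computed in Section 2,

$$\mathrm{Perf}(h_\sigma)=1-2W(\sigma)-\frac{\eta^2}{2}\,\mathbf E[J_\sigma^2],\qquad\text{where}\quad W(\sigma)=\sum_{j=1}^L w_j\,e_j(\sigma) \tag{2}$$

and $w_j=1-\eta j$. We call $W$ the *weighted error*.

### 4.1 Properties of a Single Swap

Lemmas 4.1–4.4 hold for any weights satisfying

$$w_1\le 1,\qquad w_j-w_{j+1}\ge\eta,\qquad w_L\ge 0. \tag{3}$$

For a swap from $\sigma$ to $\sigma'$ we write $\Delta=W(\sigma')-W(\sigma)$. A swap at positions $j,j+1$ leaves all the error probabilities other than $e_j$ and $e_{j+1}$ unchanged.

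Let $P_i(\sigma)$ be the largest position occupied by one of $\rho_1,\dots,\rho_i$, with $P_0=0$. Put

$$W_i(\sigma)=\sum_{j\le P_i(\sigma)}w_j\,e_j(\sigma).$$

Then $W_0=0$. Also $W_m=W$, because no example gets past $\rho_m$.

The rule $\rho_i$ is *shielded* if its position is at least $P_{i-1}+1$, and *loose* if its position is at least $P_{i-1}+2$.

**Lemma 4.1 (Shielded Rules).** *A shielded rule makes no errors. If $\rho_i$ is not loose, then $W_i=W_{i-1}$.*

*Proof.* An example handled by a shielded $\rho_i$ fails the tests of $\rho_1,\dots,\rho_{i-1}$ and satisfies the test of $\rho_i$. So the target gives it the label of $\rho_i$.

If $\rho_i$ is not loose, there are two cases. Either $P_i=P_{i-1}$, or $P_i=P_{i-1}+1$ and this position holds the shielded rule $\rho_i$. □

**Lemma 4.2 (Swapping a Loose Rule).** *Let $\rho_i$ be loose in $\sigma$, at position $p$. The swap that takes it forwards satisfies*

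$$\Delta\le-\eta\,e_{p-1}(\sigma),\qquad W_i(\sigma')=W_i(\sigma)-w_{p-1}e_{p-1}(\sigma).$$

*If $p<L$, the swap that takes it backwards satisfies $\Delta\ge0$.*

*Proof.* The rule $\rho_i$ is shielded before and after the forward swap, so $e_p(\sigma)=e_{p-1}(\sigma')=0$. The displaced rule handles a subset of the examples it handled before, so $e_p(\sigma')\le e_{p-1}(\sigma)$. Hence

$$\Delta=w_pe_p(\sigma')-w_{p-1}e_{p-1}(\sigma)\le-\eta\,e_{p-1}(\sigma).$$

The formula for $W_i$ follows from $P_i(\sigma)=p$ and $P_i(\sigma')=p-1$.

After the backward swap $\rho_i$ is still loose, and a forward swap restores $\sigma$. This gives the last claim. □

The next lemma is the key to the analysis. Selection responds only to the total $W$, yet it controls every partial sum $W_i$.

**Lemma 4.3 (Ratchet).** *For every swap and every $i$,*

$$W_i(\sigma')-W_i(\sigma)\le \max\{0,\Delta\}/\eta .$$

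*Proof.* Let $i\ge1$, and let the swap be at positions $j,j+1$. It changes $P_i$ by at most one.

**$P_i$ is unchanged.** Then $j\neq P_i$, so the two positions are both at most $P_i$ or both greater than $P_i$. Accordingly $W_i$ changes by $\Delta$ or by $0$. The claim follows since $\eta\le1$.

**$P_i$ decreases.** Let $\rho_r$ be the rule among $\rho_1,\dots,\rho_i$ that comes last in $\sigma$. It moves forwards past a rule outside this set. So $\rho_r$ is loose in $\sigma$. In both orderings $P_r=P_i$, and hence $W_r=W_i$. By Lemma 4.2, $W_i$ does not increase.

**$P_i$ increases.** This is the previous case with $\sigma$ and $\sigma'$ interchanged. Lemma 4.2 gives $\Delta\ge\eta\,e_j(\sigma')$ and

$$W_i(\sigma')-W_i(\sigma)=w_je_j(\sigma')\le\Delta/\eta. \qquad □$$

### 4.2 Evolving Decision Lists by Adjacent Swaps

We first isolate what is required of selection. Consider a random sequence of orderings in which each step performs one swap or does nothing. Each step is classified as *busy* or *quiet* before its outcome is drawn. Assume that the following conditions hold, given the history up to and including this classification.

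- **(a)** A busy step strictly decreases $W$.
- **(b)** A quiet step increases $W$ by at most $\theta$.
- **(c)** In a quiet step, each swap with $\Delta\le0$ is performed with probability at least $1/(2L)$, and is at least as likely as any swap with $\Delta\ge0$.

**Lemma 4.4 (Convergence).** *Let $R$ be a positive integer and $q=4RmL^3$. With probability at least $1-2^{-R}$, we have $W\le q\theta/\eta$ at all times at which exactly $q$ quiet steps have been taken.*

*Proof.* There are finitely many orderings, so by (a) there are infinitely many quiet steps.

Let $T_0$ be the starting time. For $i=1,\dots,m$, let $T_i$ be the first time at or after $T_{i-1}$ at which $\rho_i$ is not loose. The steps between $T_{i-1}$ and $T_i$ form *phase* $i$, and the $m$ phases form a *sweep*.

**Length of a Sweep.** We use the usual estimate for a random walk on a path, as in [17]. During phase $i$, let $y$ be $L$ minus the position of $\rho_i$. The rule $\rho_i$ is loose before every step of the phase.

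By Lemma 4.2 and (a), a busy step does not decrease $y$. In a quiet step, let $y$ increase by one with probability $p_+$ and decrease by one with probability $p_-$. Lemma 4.2 and (c) give $p_+\ge p_-$ and $p_+\ge1/(2L)$. The expected increase of $y^2$ is therefore

$$2y(p_+-p_-)+p_++p_-\ \ge\ \frac1{2L}.$$

Since $0\le y^2\le L^2$, optional stopping shows that the expected number of quiet steps in the phase is at most $2L^3$. By Markov's inequality, with probability at least $1/2$ the sweep is complete by the end of the $(4mL^3)$-th quiet step. This holds whatever the history before $T_0$.

Divide the run into $R$ consecutive blocks, each ending with its $(4mL^3)$-th quiet step, and start a new sweep in each block. With probability at least $1-2^{-R}$, some block contains a complete sweep.

**Effect of a Sweep.** By Lemma 4.3, no $W_i$ increases in a busy step, and each $W_i$ increases by at most $\theta/\eta$ in a quiet step. Let phase $i$ of the complete sweep contain $q_i$ quiet steps. By Lemma 4.1,

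$$W_i(\sigma_{T_i})=W_{i-1}(\sigma_{T_i})\le W_{i-1}(\sigma_{T_{i-1}})+q_i\theta/\eta .$$

As $W_0=0$ and $W_m=W$, it follows that $W(\sigma_{T_m})\le(q_1+\dots+q_m)\theta/\eta$. Each later quiet step adds at most $\theta/\eta$, and busy steps add nothing. □

Algorithm 1 gives the mutator in two versions. The first tries one random swap per generation. The second examines all swaps, as the mutator of [7] examines its whole neighborhood. The parameters are

$$Q=2RL^4,\qquad \eta=\frac{\varepsilon}{16QL},\qquad t=4\eta^2L, \tag{4}$$

where the integer $R=O(\log(L/(\varepsilon\delta)))$ is chosen in the proof. Note that $q\le Q$.

> **Algorithm 1: The Mutator for Decision Lists**
>
> **Input:** an ordering $\sigma$. **Output:** a new ordering.
>
> 1. *Single-mutant version:* let $N$ consist of $\sigma$ and the result of one uniformly random swap. *Full version:* let $N$ consist of $\sigma$ and the results of all $L-1$ swaps.
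> 2. Estimate the performance of the graded list of each member of $N$.
> 3. Form Bene and Neut according to (1).
> 4. Return a uniformly random member of Bene, or of Neut if Bene is empty.

**Theorem 4.5.** *For every set of tests, every distribution, every target of length $m$ and every initial ordering, the hypothesis of Algorithm 1 in any given generation $T\ge g$ has performance at least $1-\varepsilon$ with probability at least $1-\delta$. Here*

$$g=O\Big(mL^3\log\frac1\delta\Big)\ \text{ for the single-mutant version},\qquad g=O\Big(\frac{L^9}{\varepsilon^2}\log^2\frac{L}{\varepsilon\delta}\Big)\ \text{ for the full version}.$$

*Each estimate uses $O(t^{-2}\log(L/(\varepsilon\delta)))$ examples, which is polynomial in $L$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* The initial ordering is arbitrary, so it suffices to analyze the last $g$ generations before $T$. We take the estimates in these generations to be accurate to within $t/8$, at a cost of $\delta/2$ in probability.

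A swap changes $J_\sigma^2$ by at most $2L$ at each point. So it changes the last term of (2) by at most $\eta^2L=t/4$, and

$$\big|\,v(\sigma')-v(\sigma)+2\Delta\,\big|\le t/2 .$$

This has three consequences:

- a swap with $\Delta\le0$ is not deleterious;
- a beneficial swap has $\Delta\le-t/4$;
- a swap that is not deleterious has $\Delta\le 3t/4$.

In particular (b) holds with $\theta=t$. When the conclusion of Lemma 4.4 holds, we have $W\le Qt/\eta=\varepsilon/4$. Then (2) gives

$$\mathrm{Perf}\ge1-\varepsilon/2-\eta^2L^2/2\ge1-\varepsilon .$$

**Single-Mutant Version.** Classify every step as quiet, before the mutant is drawn. Each swap is proposed with probability $1/(L-1)$. If $\Delta\le0$, it is then accepted with probability at least $1/2$. If $\Delta\ge0$, it is accepted with probability at most $1/2$. So (c) holds, and Lemma 4.4 applies with $R=\lceil\log_2(2/\delta)\rceil$ and $g=q$.

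**Full Version.** Classify a step after the estimates are drawn, as busy if Bene is nonempty and as quiet otherwise. Then (a) holds. A quiet step chooses uniformly from Neut, which has at most $L$ members and contains every swap with $\Delta\le0$. So (c) holds.

Let $g=\lceil4/t\rceil+4Q$, and suppose that $s$ of the last $g$ steps are quiet. Since $0\le W\le1$,

$$(g-s)\,t/4\le1+3st/4,$$

and so $s\ge Q\ge q$. Hence one of these $g$ steps starts a stretch that ends at $T$ and contains exactly $q$ quiet steps. We apply Lemma 4.4 to each of the $g$ possible starting times. The total failure probability is at most $g2^{-R}$.

By (4), $g=O(R^2L^9/\varepsilon^2)$. So $g2^{-R}\le\delta/2$ for some $R=O(\log(L/(\varepsilon\delta)))$. □

*Remark.* Valiant's definition asks for a representation class that does not depend on $\varepsilon$. To meet it, use all pairs $(\sigma,\eta')$ with $0\le\eta'\le1/L$. As long as $\eta'\ne\eta$, let the only mutation shift $\eta'$ towards $\eta$ by $\min\{|\eta'-\eta|,\,t/(8L)\}$.

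The quadratic loss is $1$-Lipschitz, so this changes the performance by at most $t/4$. The mutation is therefore neutral, and is accepted with probability $1/2$. With probability $1-\delta$ we reach $\eta'=\eta$ after $O(1/t+\log(1/\delta))$ generations, and then Theorem 4.5 applies. In Sections 4.3, 5 and 6 we allow the representation to depend on $\varepsilon$ and $\delta$.

**Corollary 4.6.** *With the quadratic loss, adjacent swaps evolve $k$-decision lists, $k$-DNF and $k$-CNF over $\{0,1\}^n$ distribution-independently, with resources polynomial in $n^k$, $1/\varepsilon$ and $\log(1/\delta)$. The same holds for decision trees with at most $2^k$ leaves.*

*Proof.* Take as tests the conjunctions of at most $k$ literals. All these classes consist of decision lists over such tests [1, 18]. □

### 4.3 Longer Moves

If all moves are allowed, neutral mutations are no longer needed. Let $\sigma^{(i)}$ be obtained from $\sigma$ by moving $\rho_i$ to position $P_{i-1}+1$ if $\rho_i$ is loose, and let $\sigma^{(i)}=\sigma$ otherwise. The sets

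$$X_i=\{x: P_{i-1}(\sigma)<J_\sigma(x)\le P_i(\sigma)\},\qquad i=1,\dots,m,$$

partition $X$. Write $J,b$ for the position and label under $\sigma$, and $J',b'$ for those under $\sigma^{(i)}$.

**Lemma 4.7 (Effect of a Move).** *Outside $X_i$ we have $J'=J$ and $b'=b$. Each point of $X_i$ is either* captured, *meaning $J'\le J$ and $b'=c$, or* shifted, *meaning $J'=J+1$ and $b'=b$.*

*Proof.* Only the positions $P_{i-1}+1,\dots,P_i$ are permuted, which gives the first claim. If $X_i$ is nonempty, then in $\sigma^{(i)}$ the rule $\rho_i$ occupies the first of these positions and is shielded. A point of $X_i$ satisfying its test is captured, by Lemma 4.1. Any other point of $X_i$ is handled by the same rule as before, which is now one position later. □

**Theorem 4.8.** *Let $\eta=\varepsilon/L^3$. Under every distribution, every graded list with performance below $1-\varepsilon$ has a move that gains at least $\varepsilon^2/(2L^4)$. Hence, with the neighborhood of all moves, the performance increases in every generation until it reaches $1-\varepsilon$, within $O(L^4/\varepsilon^2)$ generations, with probability at least $1-\delta$.*

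*Proof.* By (2), such a list has $\mathrm{err}(\sigma)\ge W(\sigma)\ge\varepsilon/4$.

A misclassified point of $X_i$ has $J<P_i\le L$, so its weight is at least $\eta$. Whether it is captured or shifted, its contribution to $W$ drops by at least $\eta$. No new errors arise. Therefore

$$\sum_{i=1}^m\big(W(\sigma)-W(\sigma^{(i)})\big)\ge\eta\cdot\mathrm{err}(\sigma).$$

Since $m\le L/2$, some move decreases $W$ by at least $\eta\varepsilon/(2L)$. By (2) it gains at least $\eta\varepsilon/L-\eta^2L^2/2=\varepsilon^2/(2L^4)$. Now apply Lemma 3.1. □

## 5 Other Loss Functions

Call a loss function *balanced* if $\ell(z)+\ell(-z)=1$ for all $z$. In this case $\psi=1-2\ell$ is odd, so $\mathrm{Perf}(h)=\mathbf E[c\cdot\psi(h)]$ is a correlation. An evolution algorithm that works with arbitrary estimates of inverse polynomial accuracy, as ours do, is then a correlational statistical query algorithm.

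Feldman [8] proved that decision lists over the literals of $n$ variables cannot be learned distribution-independently with polynomially many such queries of inverse polynomial tolerance. So no such evolution algorithm exists for a balanced loss. The division into these two kinds of loss goes back to [9]. We show that for every other loss, adjacent swaps suffice.

**Theorem 5.1.** *Let $\ell$ be a loss function that is not balanced. There is a randomized output rule, depending only on the position and label of the rule handling the example, for which the conclusion of Theorem 4.5 holds with loss $\ell$. The constants depend on $\ell$.*

*Proof.* Fix $z_0$ with $d=\ell(z_0)+\ell(-z_0)-1\ne0$, and note that $|d|\le1$. Keep $Q$ as in (4) and put

$$\eta=\frac{\varepsilon|d|}{16QL},\qquad t=4\eta^2L,\qquad \kappa=\frac{\eta L}{|d|}=\frac{\varepsilon}{16Q}.$$

Let $\lambda_j=\eta j/|d|$ if $d<0$, and $\lambda_j=\eta(L-j)/d$ if $d>0$. Then $0\le\lambda_j\le\kappa$. A rule with label $b$ at position $j$ outputs

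- $z_0b$ with probability $\lambda_j$,
- $-b$ with probability $\kappa-\lambda_j\ell(z_0)$,
- $b$ otherwise.

If $b$ is the right label, the expected loss is $\kappa$. If $b$ is wrong, the expected loss is

$$\lambda_j\ell(-z_0)+\big(1-\lambda_j-\kappa+\lambda_j\ell(z_0)\big)=1-\kappa+\lambda_jd .$$

Thus $\mathrm{Perf}=1-2\kappa-2W$, with the weights $w_j=1-2\kappa+\lambda_jd$. These weights lie in $[1-3\kappa,1]$ and decrease by $\eta$ per position, so they satisfy (3).

A swap changes the performance by exactly $-2\Delta$. The proof of Theorem 4.5 therefore applies, and gives $W\le Qt/\eta\le\varepsilon/4$. Hence $\mathrm{Perf}\ge1-\varepsilon$. □

## 6 Correlation under a Fixed Distribution

We now turn to Valiant's original fitness function, with randomized Boolean hypotheses. Such a hypothesis is specified by its mean at each point. By the lower bound just quoted, the algorithm has to depend on $\mathcal D$.

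The dependence is through a fixed unlabeled sample. We require that the frequency of each event $\{J_\sigma=j\}$ in this sample is within $\zeta$ of its probability, where $\zeta$ will be inverse polynomial. There are at most $L\cdot L!$ such events, so a random sample of size $O(\zeta^{-2}L\log L)$ has this property with high probability.

Let $\Psi(\sigma)=\mathbf E[J_\sigma]$ be the *mean depth* of $\sigma$, and let $\widehat\Psi(\sigma)$ be its value on the sample. Then $|\widehat\Psi-\Psi|\le L^2\zeta$. Neither quantity depends on the target.

### 6.1 Adjacent Swaps with a Variable Tolerance

Let $\sigma$ represent the randomized Boolean function with mean $h_\sigma$. With $w_j=1-\eta j$, its correlation with $c$ is

$$\mathrm{Perf}(h_\sigma)=1-\eta\Psi(\sigma)-2W(\sigma). \tag{5}$$

The unwanted term $\eta\Psi$ is known to the algorithm, up to a small error. Valiant's model lets the tolerance depend on the current representation, and we use this to cancel the term. The device of implementing a threshold by a tolerance and unequal weights is Feldman's [8].

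**Theorem 6.1.** *For every set of tests and every fixed distribution, decision lists are evolvable with correlation as fitness by an algorithm that changes the list only by adjacent swaps. From any initial representation, and in any given generation after the first $O(mL^3\log(1/\delta))$, the performance is at least $1-\varepsilon$ with probability at least $1-\delta$. The other resources are polynomial in $L$, $1/\varepsilon$ and $1/\delta$.*

*Proof.* Put

$$R=\Big\lceil\log_2\frac4\delta\Big\rceil,\quad Q=2RL^4,\quad \eta=\frac{\varepsilon}{4L},\quad t=\frac{\eta\varepsilon}{8Q},\quad \zeta=\frac{t}{8\eta L^2},\quad \beta=\frac{\delta}{8Q},$$

and take estimates accurate to within $t/8$.

A representation is a pair $(\sigma,j)$. The marker $j<L$ indicates the next swap to be tried and does not affect the output. Let $\sigma'$ be the result of this swap, and let $u=\eta(\widehat\Psi(\sigma)-\widehat\Psi(\sigma'))$. By (5), the estimated gain of the swap is within $t/2$ of $u-2\Delta$.

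Choose $\tau\in\{u-t,\,u-3t\}$ with $|\tau|\ge t$, and use the tolerance $|\tau|$. It lies between $t$ and $\eta+3t$. The neighborhood consists of $(\sigma,j)$, $(\sigma,j')$ and $(\sigma',j')$, where $j'$ is a uniformly random marker. Their weights are $\beta,1,\beta$ if $\tau>0$, and $\beta^2,\beta,1$ if $\tau<0$.

The first two neighbors are always neutral. So for either sign of $\tau$, except with probability $2\beta$, the step has the following outcome. The marker becomes $j'$, and the swap is performed if and only if its estimated gain is at least $\tau$.

Consider the last $q+1$ generations, where $q=4RmL^3\le Q$. The probability that one of them deviates from this description is at most $2\beta(Q+1)\le 3\delta/8$. In the process without deviations, each of the last $q$ steps tries an independent uniformly random swap.

If $\Delta\le0$, the estimated gain is at least $u-t/2\ge\tau$, so the swap is performed. If the swap is performed, then $u-2\Delta+t/2\ge u-3t$, so $\Delta\le2t$. Thus Lemma 4.4 applies with all steps quiet and $\theta=2t$. Except with probability $\delta/4$ it gives $W\le 2Qt/\eta=\varepsilon/4$, and then (5) gives $\mathrm{Perf}\ge1-\varepsilon$.

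Finally, choose the sample size so that an inaccurate estimate occurs in these generations with probability at most $\delta/4$. □

### 6.2 Moves with a Fixed Tolerance

With longer moves the correction can be built into the hypothesis, and then no marker, weights or variable tolerance are needed. Put $a=1+\varepsilon/2$ and $\eta=\varepsilon/(24L^2)$. Let $\sigma$ represent the randomized Boolean function with mean $A_\sigma b_\sigma$, where

$$A_\sigma(x)=1-\eta J_\sigma(x)-a\eta\,\big(L-\Psi(\sigma)\big). \tag{6}$$

Let $C(\sigma)=\mathbf E[c\,b_\sigma]$ be the correlation of the plain list. Since $1-3\eta L\le A_\sigma\le1$,

$$|\mathrm{Perf}(\sigma)-C(\sigma)|\le\frac{\varepsilon}{8L}. \tag{7}$$

**Lemma 6.2 (Improving Moves).** *If $0\le C(\sigma)\le1/a$, then*

$$\sum_{i=1}^m\big(\mathrm{Perf}(\sigma^{(i)})-\mathrm{Perf}(\sigma)\big)\ge\frac{\eta\varepsilon}{2}\,C(\sigma).$$

*Proof.* Fix $i$, let primes refer to $\sigma^{(i)}$, and write $C=C(\sigma)$. We have $A'-A=-\eta(J'-J)+a\eta\,\mathbf E[J'-J]$. Therefore

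$$\mathrm{Perf}(\sigma^{(i)})-\mathrm{Perf}(\sigma)=\mathbf E[F],\qquad F=c\,(b'-b)A'+\eta\,(aC-cb)(J'-J).$$

By Lemma 4.7, $F=0$ outside $X_i$. We claim that $F\ge\eta(aC-cb)$ on $X_i$.

- At a shifted point, equality holds.
- At a captured point with $b=c$, we have $F=\eta(aC-1)(J'-J)\ge0\ge\eta(aC-1)$.
- At a captured point with $b\ne c$, we have $F\ge2A'-2\eta L\ge1\ge\eta(aC+1)$.

The sets $X_i$ partition $X$. So the sum of the gains is at least $\eta\,\mathbf E[aC-cb]=\eta(a-1)C$. □

The lemma guarantees progress only when the correlation is positive. To get started we use a few fixed lists, constructed from the sample.

Start with $Y=X$. While there is an unused test $\varphi$ such that $Y\cap\varphi$ has frequency at most $1/L$, mark $\varphi$ as used and remove its points from $Y$. The other tests remove total frequency less than $1/2$, so $\top$ is never used.

For each unused test $\varphi$ and each label $b$, take an ordering that answers $b$ on $Y\cap\varphi$ and $-b$ elsewhere. It starts with the used tests labeled $-b$, followed by $(\varphi,b)$ and $(\top,-b)$. These orderings, together with two orderings computing the constants, are the *seeds*. There are at most $L+2$ of them.

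**Theorem 6.3.** *Fix any distribution, let $\zeta=\varepsilon/(12L^4)$, and use the hypotheses (6) with $\widehat\Psi$ in place of $\Psi$. Let the neighborhood of $\sigma$ consist of $\sigma$, the results of all moves, and the seeds. Then every hypothesis with correlation below $1-\varepsilon$ has a neighbor that is better by at least $\Gamma=\varepsilon^2/(96L^4)$. Hence, with probability at least $1-\delta$, the correlation increases in every generation until it reaches $1-\varepsilon$, within $O(L^4/\varepsilon^2)$ generations.*

*Proof.* Inequality (7) remains valid with $\widehat\Psi$. If $C(\sigma)>1/a\ge1-\varepsilon/2$, it gives $\mathrm{Perf}(\sigma)\ge1-\varepsilon$. Two cases remain.

**Moderate Correlation.** Suppose $1/(2L)\le C(\sigma)\le1/a$. With the exact $\Psi$, Lemma 6.2 gives a move that gains at least $\eta\varepsilon/(2L^2)$. Replacing $\Psi$ by $\widehat\Psi$ changes this gain by at most $2a\eta L^2\zeta\le\eta\varepsilon/(4L^2)$. The remaining gain is at least $\eta\varepsilon/(4L^2)=\Gamma$.

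**Small Correlation.** Suppose $C(\sigma)<1/(2L)$. Let $(\varphi,b)$ be the first rule of the target whose test is unused, and let $Z=Y\cap\varphi$. Then $c=b$ on $Z$, and $\Pr[Z]\ge1/L-\zeta$.

The seed for $(\varphi,b)$ has $C=-b\,\mathbf E[c]+2\Pr[Z]$, and the constant $b$ has $C=b\,\mathbf E[c]$. So one of them has $C\ge\Pr[Z]$. By (7), it gains at least

$$\frac1{2L}-\zeta-\frac{\varepsilon}{4L}\ge\Gamma .$$

The last statement follows from Lemma 3.1. □

If the initial list has $C\ge1/L$, then by (7) the second case never arises while the performance is increasing, and the seeds can be omitted.

## 7 Further Remarks

The number of generations in the single-mutant version of Theorem 4.5 does not depend on $\varepsilon$, but the sample size is a polynomial of high degree. We have not tried to optimize it. The proof allows the ratchet to slip by the largest possible amount in every quiet step, which seems pessimistic.

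Lemma 4.3 uses the fact that the exchanged rules are neighbors. We do not know whether exchanges of arbitrary pairs of rules, chosen uniformly, also converge in polynomial time.

The hypotheses of Section 6 are randomized. It remains open for which distributions deterministic decision lists evolve by local changes with correlation as fitness. Another natural question is whether a comparably simple mutation evolves all halfspaces, without a margin assumption, under all distributions.
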